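# The optimal speed of model selection for stationary data under β- and τ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block resampling penalties select a least-squares density estimator whose loss is at most $1+\varepsilon$ times that of the oracle. We determine, up to constants, the smallest $\varepsilon$ that any selection rule can guarantee with a fixed, sufficiently high probability. We consider dyadic wavelet models, densities in a ball of $L^2$, variance terms of the order of the dimension, and an oracle risk at least of order $R/n$, with $C\le R\le n/C$. For β-mixing rates $k^{-1-\theta}$, $\theta>0$, the answer is $R^{-\theta/(4+4\theta)}$. This is a case of a formula valid for every nonincreasing rate $(b_k)$ with $\sum b_k\ln k<\infty$. For τ-mixing rates $k^{-1-\theta}$, with $\theta>1/2$, $\theta\ne1$ and Lipschitz wavelets, it is $R^{-\min(\theta,2\theta-1)/(4+4\theta)}$. Resampling penalties with suitable blocks attain these speeds. We also show that they can be suboptimal by a power of $n$ when the failure probability is polynomially small.

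**Key words:** Density estimation, optimal model selection, minimax lower bounds, resampling methods, weak dependence.

**2000 Mathematics Subject Classification:** 62G07, 62G09, 62C20, 62M99.

## 1 Introduction

A selection procedure is called optimal when the leading constant of its oracle inequality tends to 1. The slope algorithm of Birgé & Massart [BM07] and the resampling penalties of Arlot [Arl09] were designed for this purpose. Lerasle proved their optimality in density estimation, both for independent data [Ler12] and for β- or τ-mixing data [Ler09], [Ler11]. Earlier penalties for mixing data, such as that of Comte & Merlevède [CM02], involved the unknown mixing coefficients.

In these results, dependence slows down the convergence of the leading constant considerably. Let $R/n$ be the risk of the oracle. Up to logarithms, the speed obtained is $R^{-1/4}$ for independent data and $R^{-1/8}$ under geometrical β-mixing. Under arithmetical mixing, it is $(\ln n)^{-1/4}$ at best in [Ler09] and $(\ln n)^{-1/2}$ in [Ler11]. We ask how much of this loss is unavoidable.

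The lower bounds that we know concern independent data. Hall & Marron [HM87], [HM91] bounded the accuracy of every bandwidth selector for smooth densities. Arlot & Lerasle [AL16] and Maillard [Mai21] studied second-order properties of cross-validation, also under independence. Claeskens & Hall [CH02] showed that long-range dependence affects the stochastic accuracy of kernel estimators before it affects their risk. To our knowledge, the optimal speed was not known for any class of mixing processes.

### 1.1 Least-squares estimators

We observe $X_1,\dots,X_n$ from a strictly stationary real process. Its marginal law $P$ has a density $s\in L^2(\mathbb R)$. As in [Ler09], let $n=2pq$ with $p\ge2$, and put
$$I_k=\{2kq+1,\dots,(2k+1)q\},\qquad I=\bigcup_{k=0}^{p-1}I_k,\qquad N=n/2 .$$
Let $P_A$ be the empirical measure of $(X_i)_{i\in I}$.

A model $S_m$, $m\in\mathcal M_n$, is a closed subspace of $L^2$ with orthogonal projection $\Pi_m$. Given an orthonormal basis $(\psi_\lambda)$ of $S_m$, let
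$$K_m(x)=\sum_\lambda\psi_\lambda(x)\psi_\lambda,\qquad s_m=\Pi_ms,\qquad \hat s_m=P_AK_m,\qquad L(m)=\|\hat s_m-s\|^2 .$$

### 1.2 The speed of model selection

A selection rule $\hat m$ is any measurable function of all the $n$ observations with values in $\mathcal M_n$. Its regret is
$$\mathrm{Reg}(\hat m)=\frac{L(\hat m)}{\min_mL(m)}-1 .$$
The optimal speed over a class $\mathcal P$ of processes, at failure probability $\delta$, is
$$\varepsilon^*(\mathcal P,\delta)=\inf\Big\{\varepsilon:\ \exists\hat m,\ \sup_{\mathcal P}\mathbb P(\mathrm{Reg}(\hat m)>\varepsilon)\le\delta\Big\}.$$
For wavelet models, the classes of Section 2.3 and a fixed small $\delta$, we obtain the following orders.

| Dependence | $\Vert s\Vert_2\le M$, $C\le R\le n/C$ | $\Vert s\Vert_\infty\le M$, $C\le R\le\sqrt n/C$ |
|---|---|---|
| independent | $R^{-1/4}$ | $R^{-1/2}$ |
| $\beta_k\le e^{-\theta k}$ | $R^{-1/4}\sqrt{\ln R}$ | $R^{-1/2}\sqrt{\ln R}$ |
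| $\beta_k\le(1+k)^{-1-\theta}$, $\theta>0$ | $R^{-\theta/(4+4\theta)}$ | $R^{-\theta/(2+2\theta)}$ |
| $\tau_k\le Mk^{-1-\theta}$, $\theta>1$ | $R^{-\theta/(4+4\theta)}$ | not treated |
| $\tau_k\le Mk^{-1-\theta}$, $\frac12<\theta<1$ | $R^{-(2\theta-1)/(4+4\theta)}$ | not treated |

These are worst-case speeds, and the least favourable processes depend on $n$. In these processes, two consecutive models have almost the same loss. A single coefficient, located under a peak of $s$, decides between them, and all the dependence is used to make this coefficient hard to estimate.

Section 2 gives the procedure and the assumptions. Section 3 states the theorems and Section 4 derives the speeds. The proofs are in Section 5, and two probabilistic tools are in Section 6.

## 2 Estimation procedure and assumptions

### 2.1 Resampling penalties

Let $\hat s_m^{(k)}=q^{-1}\sum_{i\in I_k}K_m(X_i)$. By [Ler09, Lemma 6.2], the block resampling penalty is the same for all exchangeable weights:
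$$\mathrm{pen}(m)=\frac2{p(p-1)}\sum_{k=0}^{p-1}\|\hat s_m^{(k)}-\hat s_m\|^2 .$$
We denote by $\hat m_W$ a minimizer of $-\|\hat s_m\|^2+\mathrm{pen}(m)$.

### 2.2 Some measures of dependence

Let $\mathcal F_t=\sigma(X_i,i\le t)$. The coefficient $\beta_k$ is the expected total variation distance between the law of $(X_i)_{i\ge k}$ given $\mathcal F_0$ and its unconditional law.

Let $W_1$ be the Wasserstein distance associated with the $\ell^1$ metric. The coefficient of Dedecker & Prieur [DP05] is
$$\tau_k=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\frac1l\,\mathbb E\,W_1\big(\mathcal L(X_{i_1},\dots,X_{i_l}\mid\mathcal F_0),\ \mathcal L(X_{i_1},\dots,X_{i_l})\big).$$

We use the coupling lemmas of [Vie97] and [DP05], recalled in [Ler09, Section 2.3]. Successive segments of the process at distance at least $k$ have independent copies with the same individual laws. Under β-mixing, each segment after the first differs from its copy with probability at most $\beta_k$. Under τ-mixing, a segment of length $q$ is at expected $\ell^1$ distance at most $q\tau_k$ from its copy.

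### 2.3 Main assumptions

**[N]** *The models are nested and $\mathrm{Card}(\mathcal M_n)\le n$. There are increasing weights $d_m\in[1,2n]$ such that $\sup_x\|K_m(x)\|\le\Phi\sqrt{d_m}$.*

With $d_m=\dim S_m$, this covers Assumptions $[M_1]$–$[M_3]$ of [Ler09]. It also covers the following collection.

**[W]** *The models are the spaces $V_J$, $2\le J\le1+\log_2n$, of an orthonormal multiresolution analysis, with weights $2^J$. The scaling function $\phi$ and the wavelet $\psi$ are either the Haar functions, or Lipschitz and compactly supported.*

Let
$$R_m=n\|s-s_m\|^2+d_m,\qquad R_*=\min_mR_m,\qquad D_m=q\,\mathbb E\|\hat s_m^{(0)}-s_m\|^2 .$$
Fix $u\in[2,\infty]$ and positive constants $M$, $c_D$. We consider processes such that
$$\|s\|_u\le M,\qquad D_m\ge c_Dd_m\ \text{ for all }m,\qquad R_*\ge R.\tag{1}$$
The second condition is Assumption $[M_4]$, or [T4], of [Ler09].

Let $(b_k)$ be a nonincreasing sequence of nonnegative numbers with $b_0=1$ and $\sum_kb_k\ln(k+2)<\infty$. We define two classes.

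- $\mathcal P_\beta(R)$ consists of the processes satisfying (1) and $\beta_k\le b_k$ for all $k\ge1$.
- $\mathcal P_\tau(R)$ consists of those satisfying (1) with $u=2$, and $\tau_k\le Mk^{-1-\theta}$ for all $k\ge1$.

In the lower bounds, $M$ and $1/c_D$ are assumed larger than a constant depending only on $\phi,\psi$. The central quantities are
$$w(d)=d^{-(1-1/u)},\qquad B_r(d)=\sum_{0\le k<r}\min\big(b_k,w(d)\big),\quad 1\le r\le\infty .$$

Unless stated otherwise, constants depend only on $u,M,c_D,\Phi$, the wavelets, and $(b_k)$ or $\theta$. We call $R$ *admissible* when
$$C_0\le R\le n^{u/(2u-2)}/C_0$$
for a sufficiently large constant $C_0$. The exponent is $1$ for $u=2$ and $1/2$ for $u=\infty$. Admissibility implies $nw(R)^2\ge C_0$.

## 3 Main results

### 3.1 β-mixing data

The first theorem applies to all selection rules.

**Theorem 3.1** *Assume [W] and let $R$ be admissible. There exist $x_0,c>0$ with the following property. Let $x\ge x_0$ and let $r\ge1$ be an integer such that $xB_r(R)\le c$ and $8xr^2\le nB_r(R)$. Then every rule $\hat m$ satisfies*
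$$\sup_{\mathcal P_\beta(R)}\mathbb P\Big(\mathrm{Reg}(\hat m)>c\sqrt{xB_r(R)}\Big)>e^{-x}.$$

The second shows that resampling reaches this bound, up to one additional term.

**Theorem 3.2** *Assume [N]. There exist $c,C>0$ with the following property. Let $R\ge C$, $x\ge4$ and let $r\ge1$ be an integer with $r\le q\wedge\sqrt n(\ln n)^{-1/4}$. If*
$$\eta:=\sqrt{xB_r(R)}+\frac{xr}{\sqrt n}\le c,$$
*then*
$$\sup_{\mathcal P_\beta(R)}\mathbb P\big(\mathrm{Reg}(\hat m_W)>C\eta\big)\le Ce^{-x}+\frac{2nb_r}r .$$

The third shows that, for $\hat m_W$, this additional term cannot be removed.

**Theorem 3.3** *Assume [W] and let $R$ be admissible. There exist $c,C>0$ such that, for every integer $\ell\in[2,q/2]$ with $C\sqrt{w(R)}\le\ell/\sqrt n\le c$,*
$$\sup_{\mathcal P_\beta(R)}\mathbb P\Big(\mathrm{Reg}(\hat m_W)>\frac{c\,\ell}{\sqrt n}\Big)\ge c\Big(1\wedge\frac{nb_\ell}\ell\Big).$$

**Comments:**

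- Theorem 3.1 covers the slope algorithm and all forms of cross-validation. The rule may know $(b_k)$ and $R$.
- In Theorem 3.2, $r$ appears only in the analysis and may be much smaller than $q$. In [Ler09], the coupling is done at the scale $q$ of the procedure. This produces a term of order at least $(q/p)^{1/4}$ in the bounds given there.

### 3.2 τ-mixing data

**Theorem 3.4** *Assume [W] with Lipschitz wavelets. Let $\theta>1/2$, $\theta\neq1$, and*
$$\kappa=\frac{\min(\theta,\,2\theta-1)}{4(1+\theta)}.$$
*Assume that $p\ge(\ln n)^2$ and $q^{1+\theta}\ge n^{3/2+\kappa}$. Fix $\delta\le e^{-x_0}$ and allow all constants, including $C_0$, to depend on $\delta$. Then, for admissible $R$,*
$$cR^{-\kappa}\le\varepsilon^*(\mathcal P_\tau(R),\delta)\le CR^{-\kappa}.$$
*The upper bound is attained by $\hat m_W$. The lower bound holds for all $p,q$.*

**Comments:**

- For large $n$, the conditions on the blocks hold when $(\ln n)^2\le p\le(\ln n)^3$. If $\theta\ge3$, they also hold for the blocks of [Ler09].
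- The lower bounds of Theorems 3.1 and 3.4 also constrain oracle inequalities in expectation. Let $\varepsilon$ be the stated speed, with $x$ or $\delta$ fixed. The proof gives a process with $\mathbb E\min_mL(m)\le CR/n$ and $\mathbb E(L(\hat m)-\min_mL(m))\ge c\varepsilon R/n$.

## 4 Comparison with previous results

### 4.1 Fixed confidence level

**Corollary 4.1** *Assume [W] and $q\ge\sqrt n$. Let $r_n=\min\{r\ge1:nb_r\le r\}$. Fix $\delta\le e^{-x_0}$ and allow all constants, including $C_0$, to depend on $\delta$. Then, for admissible $R$,*
$$\varepsilon^*(\mathcal P_\beta(R),\delta)\asymp\Big(\sum_{0\le k<r_n}\min\big(b_k,R^{-(1-1/u)}\big)\Big)^{1/2}.$$
*This order is attained by $\hat m_W$. The lower bound holds for all $p,q$.*

**Comments:**

- Evaluating the sum gives the first three rows of the table.
- For square integrable densities, the exponent $1/4$ of the independent case [Ler12] is optimal. Geometrical mixing costs exactly a factor $\sqrt{\ln R}$, so the exponent $1/8$ of [Ler09, Corollary 4.3] can be doubled.
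- Arithmetical mixing costs a power of $R$, whatever the rule. The speed remains polynomial for all $\theta>0$. The logarithmic speeds required $\theta>1$ in [Ler09] and $\theta>2$ in [Ler11].
- The tuning of $p$ and $q$ to the mixing rate is raised in [Ler11, Section 4.3]. At a fixed confidence level, $p=2$ gives the optimal order for all the sequences $(b_k)$ at once.

Under τ-mixing, [Ler09] and [Ler11] obtain logarithmic speeds in expectation, with a remainder $O(1/n)$ when $\theta>5$. The upper bound of Theorem 3.4 is in probability, and holds for much slower mixing rates.

### 4.2 Polynomially small failure probability

The logarithmic speeds for β-mixing data in [Ler09] and [Ler11] hold with a failure probability of order
$$\delta_n=n^{-\theta/2}(\ln n)^{2\theta+4}.$$
We now give the optimal speed down to this level, with the same blocks.

**Corollary 4.2** *Assume [W], $b_k=(1+k)^{-1-\theta}$ with $\theta>0$, and $\frac12\sqrt n(\ln n)^{-2}\le q\le\sqrt n(\ln n)^{-2}$. Let $R$ be admissible and $C\delta_n\le\delta\le e^{-x_0}$. Then*
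$$\varepsilon^*(\mathcal P_\beta(R),\delta)\asymp\sqrt{\ln(1/\delta)}\ w(R)^{\theta/(2+2\theta)},$$
*provided that the right-hand side is at most $c$. This order is attained by $\hat m_W$ when $\delta\ge n^{-\theta^2/(8+8\theta)}$. Otherwise, it is attained by the rule (15) of Section 5.7.*

**Comments:**

- Apply Theorem 3.3 with $\ell=\lfloor\sqrt n(\ln n)^{-3}\rfloor$ and $R\ge(\ln n)^{13}$. The regret of $\hat m_W$ exceeds $c(\ln n)^{-3}$ with probability at least $c(\ln n)^{\theta+2}\delta_n$. Thus, for the estimator and the confidence level of [Ler09, Corollary 4.1], the speed is necessarily logarithmic.
- At the same level, the rule (15) has a polynomial speed as soon as $R$ is a power of $n$. It applies the median-of-means device to the observations left out of $P_A$. Lerasle & Oliveira [LO11] used this device for selection problems and for mixing data.

## 5 Proofs

### 5.1 Notations

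Models are ordered by inclusion, and $m_0$ minimizes $R_m$. Let $K$ be the map $K_m$ of the largest model, and put
$$\nu=P_A-P,\qquad Z_k=\sum_{i\in I_k}(K(X_i)-PK),\qquad Z=\sum_kZ_k,$$
$$Q_m=\|\hat s_m-s_m\|^2=\frac{\|\Pi_mZ\|^2}{N^2},\qquad U_m=\frac{\sum_{k\ne l}\langle\Pi_mZ_k,Z_l\rangle}{p(p-1)q^2}.$$
Expanding the squares gives
$$Q_m=\frac1{N^2}\sum_k\|\Pi_mZ_k\|^2+\frac{p-1}pU_m,\qquad \mathrm{pen}(m)=2(Q_m-U_m).\tag{2}$$
The second identity remains true if the centering $PK$ is replaced by any fixed vector. It shows that $\hat m_W$ minimizes $L(m)-E_m$, where
$$E_m=2U_m+2\nu(s_m-s_{m_0}).$$
Let $m_*$ minimize $L$. For $\varepsilon\le1/2$, we deduce that
$$|E_m|\le\varepsilon L(m)\ \text{ for }m\in\{\hat m_W,m_*\}\quad\Longrightarrow\quad\mathrm{Reg}(\hat m_W)\le4\varepsilon.\tag{3}$$
Note also that $\|s\|\le C$. Hence $R_m\le Cn$, and $n$ is large whenever $R$ is.

### 5.2 The least favourable processes

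Let $d=2^J$ be the smallest power of 2 with $d\ge R$, and let $w=w(d)$. By admissibility, $w$ is small and $nw^2$ is large. Also, $dw\ge1$. Let $m_1,m_2$ be the models $V_J,V_{J+1}$.

**The densities.** We start from a positive element of $V_0$, built as in Walter & Shen [WS98]. With the normalization $\int\phi=1$, we have $\sum_k\phi(x-k)=1$, and at most $A_0$ terms are nonzero. For $\alpha<1$ close to 1, the function $\sum_k\alpha^{|k|}\phi(x-k)$ therefore lies between $\frac12\alpha^{|x|}$ and $\frac32\alpha^{|x|}$.

Normalize it and, if necessary, add a small multiple of $\psi(\cdot/2)$. We get a bounded density $f_0\in V_0\setminus V_{-1}$ with exponential tails, bounded below on compact sets, and with $\|f_0\|^2\le1/(2A_0)$. Choose $c_1>0$ such that $c_1|\psi|\le f_0$, and put
$$f_1(x)=df_0(dx)\in V_J,\qquad g(x)=c_1d\,\psi(dx)\in V_{J+1}\ominus V_J .$$
Both $f_1+g$ and $f_1-g$ are densities.

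**The hidden signs.** Long holding times are a classical source of extremal mixing processes, see [DMR94]. We use a variant of Matheron's dead leaves model, whose mixing coefficients are easy to prescribe.

Let $(T_i,\sigma_i)_{i\in\mathbb Z}$ be i.i.d. marks, with
$$T_i\in\{0,\dots,r\},\qquad \mathbb ET\le\tfrac14,\qquad\sigma_i\in\{-1,1\},\qquad\mathbb E(\sigma_i\mid T_i=\ell)=a_\ell .$$
Set $\zeta_t=\sigma_i$, where $i$ is the smallest index with $i\le t<i+T_i$. If there is no such index, set $\zeta_t=0$. Let $\pi_\ell$ be the probability that this index exists and has $T_i=\ell$. Earlier intervals cover $t$ with probability at most $\mathbb ET$, so
$$\tfrac12\ell\,\mathbb P(T=\ell)\le\pi_\ell\le\ell\,\mathbb P(T=\ell),\qquad\mathbb E\zeta_0=\sum_\ell\pi_\ell a_\ell.\tag{4}$$

Let $\zeta'$ be obtained by resampling the marks with $i\le0$. Then $(\zeta'_t)_{t\ge1}$ is independent of the original past, and
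$$\mathbb P(\exists t\ge k:\ \zeta_t\ne\zeta'_t)\le2\,\mathbb E(T-k)_+ .\tag{5}$$
Summing the resulting covariance bounds shows that the averages of $\zeta_t$ and of $|\zeta_t|$ over $I$ have variances at most $8\,\mathbb ET^2/N$.

**The observations.** Given the marks, the $X_t$ are independent, with densities
$$(1-\lambda_t)f_0+\lambda_t(f_1+\zeta_tg).$$
We use two types of processes.

- **Type A:** $\lambda_t=|\zeta_t|$, $\gamma=1$ and $w/16\le\mathbb ET\le w/4$.
- **Type B:** $\lambda_t=\gamma=w/4$ and $\mathbb ET=1/4$.

In both cases, $\lambda_t\zeta_t=\gamma\zeta_t$ and $w/32\le\mathbb E\lambda_0\le w/4$. The marginal density is
$$s=(1-\mathbb E\lambda_0)f_0+(\mathbb E\lambda_0)f_1+\gamma(\mathbb E\zeta_0)g .$$
Since $s\in V_{J+1}$ and $f_0\notin V_{-1}$,
$$L(m)\ge L(m_2)\ \text{ for }m\ge m_2,\qquad\|s-s_m\|^2\ge cw^2d\ \text{ for }m<m_1.\tag{6}$$

These processes satisfy (1). First, $\|s\|_u\le2\|f_0\|_u$. Next, (6) gives $R_*\ge d$, because $nw^2$ is large. Finally, $\|K_m(x)\|^2\ge d_m/A_0$ by the partition of unity. Conditioning on the marks and using the concavity of the variance in the law, we get
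$$D_m\ge\tfrac34\big(d_m/A_0-\|f_0\|^2\big)\ge3d_m/(8A_0).$$

**The two competing models.** Let $G=K_{m_2}-K_{m_1}$ and $v=\int\|G(x)\|^2f_0(x)\,dx$. We have $v\asymp d$, because $\sum_k\psi^2(\cdot-k)$ is periodic with mean 1. Put
$$e=\frac g{\|g\|},\qquad\vartheta=\frac{\|g\|}{\sqrt v}\asymp1,\qquad Y=\sqrt{N/v}\;P_AG,\qquad z=\vartheta\gamma\sqrt N\,\mathbb E\zeta_0 .$$
Then $\mathbb EY=ze$, and
$$L(m_1)=\frac vNz^2+Q_{m_1},\qquad L(m_2)-L(m_1)=\frac vN\big(\|Y-ze\|^2-z^2\big).\tag{7}$$

**Lemma 5.1** *Let $B=\gamma^2\mathbb ET^2$ and assume $w/16\le B\le1$. Then*
$$\mathbb E\big|\|Y-ze\|^2-1\big|\le C\sqrt B,\qquad\mathbb E\langle Y-ze,e\rangle^2\le CB,\qquad\mathbb EQ_{m_1}\le Cd/n .$$

**Proof:** Let $\xi_i=G(X_i)-\gamma\zeta_ig$ and $\Xi=(Nv)^{-1/2}\sum_{i\in I}\xi_i$. By the variance bound following (5), $\mathbb E\|Y-ze-\Xi\|^2\le CB$. It is therefore enough to prove the first two bounds for $\Xi$.

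Given the marks, the $\xi_i$ are independent and centered, with $\|\xi_i\|^2\le Cd$. The conditional density of $X_i$ is at most $C(1+d\lambda_i)$, so
$$\mathbb E(\langle\xi_i,t\rangle^2\mid\text{marks})\le C(1+d\lambda_i)\|t\|^2 .$$
This gives $\mathbb E\langle\Xi,e\rangle^2\le Cw$. It also gives $\mathbb E\langle\xi_i,\xi_j\rangle^2\le Cd^2w$ for $i\ne j$. Hence the off-diagonal part of $\|\Xi\|^2$ has second moment at most $Cw$.

For the diagonal part, couple the $X_i$ with i.i.d. variables $\tilde X_i$ of density $f_0$, so that $\mathbb P(X_i\ne\tilde X_i)\le w$. Since $\gamma\mathbb E|\zeta_i|\le w$,
$$\mathbb E\big|\|\xi_i\|^2-\|G(\tilde X_i)\|^2\big|\le Cdw .$$
The variable $(Nv)^{-1}\sum_{i\in I}\|G(\tilde X_i)\|^2$ has mean 1 and standard deviation at most $CN^{-1/2}\le Cw$. This proves the first bound.

Given the marks, $\hat s_{m_1}$ has total variance at most $Cd/N$. Its conditional mean differs from $s_{m_1}$ by $N^{-1}\sum_{i\in I}(\lambda_i-\mathbb E\lambda_i)(f_1-f_0)$, whose second moment is at most $CBd/N$. ∎

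**Lemma 5.2** *Fix the type and the law of $T$, with $B\ge w/16$. Assume $x\ge x_0$, $xB\le c$ and $xr^2\le n\mathbb ET^2$. For every rule $\hat m$, there is a choice of $(a_\ell)$ such that $\mathbb EL(m_1)\le Cd/n$ and, with probability larger than $e^{-x}$,*
$$\min_mL(m)\le\frac{Cd}n,\qquad L(\hat m)-\min_mL(m)\ge c\sqrt{xB}\,\frac dn .$$

**Proof:** We use Le Cam's method. For $\omega\in\{-1,0,1\}$, let $\mathbb P_\omega$ correspond to $a_\ell=a+\omega t\ell$, where
$$a=\Big(\vartheta\gamma\sqrt N\sum_\ell\pi_\ell\Big)^{-1},\qquad t^2=\frac x{16n\,\mathbb ET^2}.$$
These choices are allowed, since $a\le C/(w\sqrt n)\le1/4$ and $tr\le1/4$. By (4), under $\mathbb P_\omega$ we have $z=1+\omega h$, with
$$h=\vartheta\gamma\sqrt N\,t\sum_\ell\ell\pi_\ell\asymp\sqrt{xB},\qquad h\le1 .$$

The sample depends on at most $2n$ marks, and the law of $T$ does not depend on $\omega$. Given $T=\ell$, the chi-square divergence between the laws of the sign is at most $\frac43t^2\ell^2$. Therefore
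$$\mathrm{KL}(\mathbb P_0,\mathbb P_{\pm1})\le\tfrac83nt^2\,\mathbb ET^2=x/6 .$$

Consider the event
$$\Omega=\Big\{\big|\|Y-e\|^2-1\big|\le C\sqrt B,\quad\langle Y,e\rangle\ge\tfrac12,\quad Q_{m_1}\le Cd/n\Big\}.$$
It is the same set of samples for the three laws, because $s_{m_1}$ does not depend on $\omega$. Lemma 5.1 gives $\mathbb P_0(\Omega)\ge3/4$.

On $\Omega$, we have $L(m_1)\le Cd/n$. By (6), it follows that $L(m)\ge L(m_1)$ for all $m\le m_1$. Under $\mathbb P_\omega$, (7) reads
$$L(m_2)-L(m_1)=\frac vN\big(\|Y-e\|^2-1-2\omega h\langle Y,e\rangle\big).$$
Choose $x_0\ge4$ so large that $C\sqrt B\le h/2$, and put
$$F_1=\Omega\cap\{\hat m\le m_1\},\qquad F_{-1}=\Omega\cap\{\hat m\ge m_2\}.$$
Under $\mathbb P_\omega$, the excess loss on $F_\omega$ is at least $hv/(2N)$.

For one of the two signs, $\mathbb P_0(F_\omega)\ge3/8$. Every event $F$ satisfies $\mathbb P_0(F)\ln(1/\mathbb P_\omega(F))\le\mathrm{KL}(\mathbb P_0,\mathbb P_\omega)+\ln2$. Hence
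$$\ln\frac1{\mathbb P_\omega(F_\omega)}\le\frac83\Big(\frac x6+\ln2\Big)<x .$$
The bound on $\mathbb EL(m_1)$ follows from (7) and Lemma 5.1. ∎

### 5.3 Proof of Theorem 3.1

Let $c_k=\min(b_k,w)$ for $k<r$, and $c_k=0$ for $k\ge r$. Take a process of type A with
$$\ell\,\mathbb P(T=\ell)=(c_{\ell-1}-c_\ell)/4,\qquad1\le\ell\le r .$$
Then $\mathbb E(T\mathbf 1_{T>k})=c_k/4$. In particular, $\mathbb ET=w/4$, and (5) gives $\beta_k\le b_k$. Moreover,
$$B=\mathbb ET^2=B_r(d)/4\in\big[B_r(R)/8,\ B_r(R)/4\big].$$
The theorem follows from Lemma 5.2. ∎

### 5.4 Proof of Theorem 3.2

**Covariances.** Let $t\in S_m$ with $d_m\le H$. Hölder's inequality gives
$$Pt^2\le M\|t\|_\infty^{2/u}\|t\|^{2-2/u}\le CHw(H)\|t\|^2 .$$
Together with the definition of $\beta_k$, this yields
$$|\mathrm{Cov}(t(X_0),t(X_k))|\le CH\min(b_k,w(H))\|t\|^2,\tag{8}$$
$$|\mathbb E\langle K_m(X_0)-s_m,K_m(X_k)-s_m\rangle|\le Cd_mb_k.\tag{9}$$

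**Coupling at two scales.** Let $\Lambda$ be an integer constant, chosen below. Cut each $I_k$ alternately into long pieces of length $\Lambda r$ and short pieces of length $r$, starting with a long one. The last piece may be incomplete. There are at most $N/(\Lambda r)$ short pieces in total.

First replace the blocks by independent copies. Then, independently in each block, replace the long pieces by independent copies. Do the same, separately, for the short pieces. The data are unchanged outside an event of probability at most $pb_q+nb_r/r\le2nb_r/r$.

We work with the modified data from now on. We have $Z_k=Z_k^1+Z_k^2$, where the two terms collect the long and the short pieces. The pairs $(Z^1_k,Z^2_k)$ are independent. Each of $Z^1=\sum_kZ_k^1$ and $Z^2=\sum_kZ_k^2$ is a sum of independent centered vectors, one for each piece.

Consider two indices of a block at distance $k$. If they are not in the same long piece, the interval joining them meets a short piece. There are at most $N\min(1,(k+1)/\Lambda)$ such pairs. By (9),
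$$\big|\mathbb E\|\Pi_mZ^1\|^2-ND_m\big|+\mathbb E\|\Pi_mZ^2\|^2\le CNd_m\sum_{k\ge0}b_k\min\Big(1,\frac{k+1}\Lambda\Big).\tag{10}$$
Fix $\Lambda$ so that the right-hand side is at most $c_DNd_m/100$.

**Peeling.** For $0\le j\le C\ln n$, put
$$H_j=2^jR_*,\qquad\mathcal M^j=\{m:R_m\le H_j\},\qquad x_j=x+2\ln(j+1),$$
$$\eta_j=\sqrt{x_jB_r(H_j)}+x_jr/\sqrt n .$$
These sets cover $\mathcal M_n$, and $\eta_j\le(1+\ln(j+1))\eta$. Splitting the sum at $k=w(H)^{-1/2}$ shows that $B_\infty(H)\le C/\ln H$. Therefore
$$\eta_j\le\eta+C\sqrt{\frac{\ln(j+1)}{j+\ln R}}+C\frac{\ln\ln n}{(\ln n)^{1/4}} .$$
Hence $\max_j\eta_j$ is as small as we wish when $\eta$ is small and $R$ is large.

**The errors $E_m$.** Fix $j$ and project all vectors on the largest model of $\mathcal M^j$. For a set $\mathcal K$ of blocks, let $Z_{\mathcal K}=\sum_{k\in\mathcal K}Z_k$. By (8) and the inequality $B_{\Lambda r}\le\Lambda B_r$, Lemmas 6.1 and 6.2 apply to the long part and to the short part of $Z_{\mathcal K}$, with
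$$\sigma^2=CnH_jB_r(H_j),\qquad h=Cr\sqrt{H_j},\qquad\sigma\sqrt{x_j}+hx_j\le C\eta_j\sqrt{nH_j}.$$
Write $[\,\cdot\,]$ for the norm of $L^{x_j}(\mathbb P)$. Using (9) for the expected norms, we get, for every fixed vector $t$,
$$\big[\,\|Z_{\mathcal K}\|\,\big]\le C\sqrt{nH_j},\qquad\Big[\max_{m\in\mathcal M^j}|\langle Z_{\mathcal K},\Pi_mt\rangle|\Big]\le C\eta_j\sqrt{nH_j}\,\|t\|.\tag{11}$$

If $\mathcal K$ is a uniformly distributed random set of blocks,
$$\sum_{k\ne l}\langle\Pi_mZ_k,Z_l\rangle=4\,\mathbb E_{\mathcal K}\langle Z_{\mathcal K},\Pi_mZ_{\mathcal K^c}\rangle .$$
For fixed $\mathcal K$, the two vectors are independent. Apply the second bound of (11) conditionally on $Z_{\mathcal K^c}$, and then the first. This gives $[\max_{\mathcal M^j}|U_m|]\le C\eta_jH_j/n$.

For the linear term, let $m'$ be the smallest model of $\mathcal M^j$ and $t=s-s_{m'}$. Then $\|t\|^2\le H_j/n$, and $s_m-s_{m_0}=\Pi_mt-\Pi_{m_0}t$ for $m\in\mathcal M^j$. So (11) gives the same bound for this term. By Markov's inequality, with probability at least $1-e^{-x_j}$,
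$$\max_{m\in\mathcal M^j}|E_m|\le C\eta_jH_j/n.\tag{12}$$
The first bound of (11) also gives $L(m_0)\le CR_*/n$ with probability at least $1-e^{-x}$.

**Lower bound on the losses.** Let $m^j$ be the smallest model with weight in $[H_j/4,H_j]$, if there is one. By Lemma 6.1 and (10), with probability at least $1-4e^{-x_j}$,
$$\|\Pi_{m^j}Z\|\ge\Big(\frac{\sqrt{0.99}}3-\frac3{20}\Big)\sqrt{c_DNd_{m^j}}-C\eta_j\sqrt{nH_j}\ge c\sqrt{nH_j}.$$

Given $m$, let $j=j(m)$ be the first index with $m\in\mathcal M^j$. Then $R_m>H_j/2$. Either $n\|s-s_m\|^2\ge H_j/4$, or $d_m\ge H_j/4$ and then $Q_m\ge Q_{m^j}$. Taking a union bound over $j$, we find that, with probability at least $1-Ce^{-x}$, all the previous bounds hold and
$$L(m)\ge cR_m/n\quad\text{for all }m.\tag{13}$$

**Conclusion.** By (12) and (13), $|E_m|\le C\eta_{j(m)}L(m)\le L(m)/2$ for all $m$. It follows that
$$L(m_*)\le L(\hat m_W)\le3L(m_0)\le CR_*/n .$$
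By (13) again, $j(\hat m_W)$ and $j(m_*)$ are bounded by a constant. For these two models we thus have $|E_m|\le C\eta L(m)$, and (3) applies. ∎

### 5.5 Proof of Theorem 3.3

We use the notation of Section 5.2. Let $\mu=\vartheta\ell/\sqrt N$. By assumption, $\mu$ is small and $\mu/\sqrt w$ is large.

Let $X^0$ be the i.i.d. process of type A with $T\in\{0,1\}$ and $\mathbb P(T=1)=w/8$. Choose $a_1\asymp1/(w\sqrt n)$ so that its parameter $z$ equals $z_0=1-\mu/2$.

The process $X$ is obtained by replacing each mark by $(\ell,+1)$, independently with probability
$$\rho=\tfrac14\min(b_\ell/\ell,\ 1/n).$$
It is still of type A. By (5), $\beta_k\le2\rho\ell\,\mathbf 1_{k<\ell}\le b_k$, so $X\in\mathcal P_\beta(R)$. Its parameter satisfies
$$0\le z\le z_0+\vartheta\sqrt N\rho\ell\le1-\mu/4 .$$

Let $F$ be the event that exactly one interval of length $\ell$ meets $\{1,\dots,n\}$, and that it lies inside one of the blocks $I_k$. Then
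$$\mathbb P(F)\ge p(q-\ell+1)\rho(1-\rho)^{2n}\ge n\rho/8 .$$
We condition on $F$ and on the position of this interval. The sample is then distributed as $X^0$, with $\ell$ consecutive entries replaced by independent draws from $f_1+g$.

This replacement adds to $Y$ a vector with mean $\mu(1-a_1w/8)e$ and total variance at most $C\ell/N\le Cw$. By Lemma 5.1 applied to $X^0$,
$$Y=(1+\mu/2)e+\Xi',\qquad\mathbb E\big|\|\Xi'\|^2-1\big|+\mathbb E|\langle\Xi',e\rangle|\le C\sqrt w .$$

Put
$$y_k=\frac1{\sqrt{Nv}}\sum_{i\in I_k}\big(G(X_i)-\mathbb EG(X_i^0)\big),\qquad U=\frac p{p-1}\sum_{k\ne l}\langle y_k,y_l\rangle .$$
The $y_k$ are independent and $\sum_k\mathbb E\|y_k\|^2\le C$. All but one of them are centered and satisfy $\mathbb E\langle y_k,t\rangle^2\le Cw\|t\|^2/p$. The terms of $U$ associated with distinct unordered pairs are thus orthogonal, and $\mathbb EU^2\le Cw$.

Apply (2) with the centering of $X^0$. The increment of the penalized criterion from $m_1$ to $m_2$, multiplied by $N/v$, is $-\|Y\|^2+2\|Y-z_0e\|^2-2U$. By Markov's inequality, the following three bounds hold together with conditional probability at least $1/2$:
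$$-\|Y\|^2+2\|Y-z_0e\|^2-2U\le-\mu+\tfrac74\mu^2+C\sqrt w<0,$$
$$\frac Nv\big(L(m_2)-L(m_1)\big)\ge1-z^2-C\sqrt w\ge\mu/8,\qquad L(m_1)\le Cd/n .$$
For the last one, note that passing from $X^0$ to $X$ moves $\hat s_{m_1}$ and $s_{m_1}$ by at most $C\ell\sqrt d/n$.

The first bound shows that $\hat m_W\ne m_1$. By (6) and the other two bounds, every $m\ne m_1$ satisfies $L(m)\ge(1+c\mu)L(m_1)$. ∎

### 5.6 Proof of Theorem 3.4

**Lower bound.** Let $x=\ln(1/\delta)$. In Section 5.2, generate $X_t$ from $\zeta_t$ and an independent uniform variable by the quantile transform. Generate $X'_t$ from $\zeta'_t$ and the same uniform variable. Then $\tau_k\le\sup_{t\ge k}\mathbb E|X_t-X'_t|$.

If $\theta>1$, take the process of Section 5.3 with $b_k=(1+k)^{-1-\theta}$ and $r=\lfloor w^{-1/(1+\theta)}\rfloor$. The conditional densities have bounded first moments, so (5) gives $\tau_k\le Cb_k$. Here $B=rw/4\asymp d^{-2\kappa}$.

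If $\theta<1$, take a process of type B with $T\in\{0,r\}$ and $r=\lfloor d^{3/(2+2\theta)}\rfloor$. Two conditional densities differ by a multiple of $g$ of size at most $2\gamma$, and the primitive of $g$ has $L^1$ norm $C/d$. Hence $\tau_k\le Cd^{-3/2}\mathbf 1_{k<r}\le Ck^{-1-\theta}$. Here $B=w^2r/64\asymp d^{-2\kappa}$, and $B\ge w/16$.

In both cases, $xB$ is small and $xr^2/(n\mathbb ET^2)\le CxB/(nw^2)\le1$. Lemma 5.2 gives the lower bound.

**A transport inequality.** Let $P'$ be a law with a finite first moment. We claim that
$$\|P'K_m-PK_m\|\le C\sqrt{d_m}\ W_1(P',P)^{1/3}.\tag{14}$$
Since $K_m$ is Lipschitz, we may assume by approximation that $P'$ has a density. Let $\Delta$ be the distribution function of $P'$ minus that of $P$. Put $F=\Delta|\Delta|$ and $\mathcal I=\int|\Delta|s$.

We have $F'\ge-2|\Delta|s$ and $\int F'=0$. Hence $\int|F'|\le4\mathcal I$, and in particular $\|\Delta\|_\infty^2\le4\mathcal I$.

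Integrate by parts against each scaling function of $S_m$. The corresponding coefficient of $P'-P$ is at most $C\sqrt{d_m}$ times the oscillation of $\Delta$ on an interval supporting this function. These intervals have bounded overlap, and $(\Delta(x)-\Delta(y))^2\le2|F(x)-F(y)|$. Therefore $\|P'K_m-PK_m\|^2\le Cd_m\mathcal I$.

Finally,
$$\mathcal I^2\le\|s\|^2\|\Delta\|_\infty\int|\Delta|\le2M^2\sqrt{\mathcal I}\ W_1(P',P),$$
which proves (14).

**Variances.** We use the projective decomposition of Hannan [Han73]. Let $f$ be a bounded Hilbert-valued function with $Pf=0$. Suppose that $\alpha_l^2:=\mathbb E\|\mathbb E(f(X_l)\mid\mathcal F_0)\|^2$ tends to 0. Then
$$\sum_{t=1}^qf(X_t)=\sum_{l\ge0}M_l,\qquad M_l=\sum_{t=1}^q\big(\mathbb E(f(X_t)\mid\mathcal F_{t-l})-\mathbb E(f(X_t)\mid\mathcal F_{t-l-1})\big).$$
Each $M_l$ is a sum of martingale differences, and $\sum_{l\ge l_0}\mathbb E\|M_l\|^2=q\alpha_{l_0}^2$. By the Cauchy–Schwarz inequality on dyadic ranges of $l$,
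$$\sum_{l\ge2^i}(\mathbb E\|M_l\|^2)^{1/2}\le\sqrt q\sum_{j\ge i}2^{j/2}\alpha_{2^j}.$$

Write $d=d_m$ and first take $f=K_m-s_m$. By (14), $\alpha_l^2\le Cd\tau_l^{2/3}$. The series converges because $\theta>1/2$, so
$$\mathbb E\|\Pi_mZ_0\|^2\le Cqd .$$
Burkholder's inequality gives $\mathbb E\|M_l\|^4\le C(qd)^2$ for each $l$. The tail of the series is uniformly small, so the variables $\|\Pi_mZ_0\|^2/(qd)$ are uniformly integrable over $m$, $q$ and the class. Their means are at least $c_D$. Hence
$$\mathbb P\big(\|\Pi_mZ_0\|^2\ge c_Dqd/2\big)\ge c .$$

Next take $f=t-Pt$, with $t\in S_m$ and $\|t\|=1$. The variable $\chi=\mathbb E(f(X_l)\mid\mathcal F_0)$ satisfies
$$\mathbb E|\chi|\le2M,\qquad\mathbb E\chi^2\le Pt^2\le C\sqrt d,\qquad\mathbb E|\chi|^3\le Cd^{3/2}\tau_l,$$
where the last bound comes from (14). By Hölder's inequality,
$$l\alpha_l^2\le C\min\big(d^{1/2}\,l,\ \ d^{3/4}\,l^{(1-\theta)/2},\ \ d\,l^{(1-2\theta)/3}\big).$$
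If $\theta>1$, use the first two terms, which cross at $l=d^{1/(2+2\theta)}$. If $\theta<1$, use the last two, which cross at $l=d^{3/(2+2\theta)}$. In both cases the common value is $d^{1-2\kappa}$, and the bound decreases geometrically on both sides along dyadic $l$. Therefore
$$\mathbb E\langle Z_0,t\rangle^2\le Cqd^{1-2\kappa}.$$

**Independent blocks.** Couple the blocks with independent copies, and mark the corresponding quantities with a star. Let $e_m$ be the unit vector along $s_m-s_{m^-}$, where $m^-$ precedes $m$. Set $e_m=0$ if this difference is zero or undefined. The variance bounds give
$$\mathbb E|U_m^*|\le Cd_m^{1-\kappa}/n,\qquad\mathbb E|\nu^*(e_m)|\le Cd_m^{1/2-\kappa}/\sqrt n .$$
Since the weights are dyadic, the variable
$$\Gamma=\sum_m\bigg(\frac{n|U_m^*|}{d_m\vee R_*}+\frac{\sqrt n\,|\nu^*(e_m)|}{\sqrt{d_m\vee R_*}}\bigg)$$
satisfies $\mathbb E\Gamma\le CR^{-\kappa}$.

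Every increment between $m_0$ and $m$ has squared norm at most $R_m/n$, and lies in a model of weight at most $R_m$. Hence
$$|U^*_m|+|E^*_m|\le C\Gamma R_m/n\quad\text{for all }m .$$
By Hoeffding's inequality, $N^{-2}\sum_k\|\Pi_mZ_k^*\|^2\ge cd_m/n$ for all $m$, outside an event of probability $Ce^{-cp}\ln n$. If moreover $\Gamma$ is small, (2) gives $L^*(m)\ge cR_m/n$ and $\mathrm{pen}^*(m)\le CL^*(m)$.

**Return to the observations.** Let $\Gamma'=n^{3/2}N^{-1}\sum_{i\in I}|X_i-X_i^*|$. The assumption on $q$ gives
$$\mathbb E\Gamma'\le n^{3/2}\tau_q\le CR^{-\kappa}.$$
The map $K_m$ is $Cd_m^{3/2}$-Lipschitz and $d_m\le2n$. Thus $\hat s_m$ and $\sqrt{\mathrm{pen}(m)}$ differ from their starred versions by at most $C\Gamma'\sqrt{d_m/n}$. The term $\nu(s_m-s_{m_0})$ changes by at most $C\Gamma'R_m/n$.

Since $U_m=Q_m-\mathrm{pen}(m)/2$, we obtain
$$|E_m|\le C(\Gamma+\Gamma')L(m)\quad\text{for all }m,$$
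as soon as $\Gamma+\Gamma'$ is small. Markov's inequality and (3) complete the proof. ∎

### 5.7 Proof of Corollaries 4.1 and 4.2

In this section, $w=w(R)$ and $B_r=B_r(R)$.

**Corollary 4.1.** The sequence $kb_k\ln k$ is bounded, so $r_n\le C\sqrt{n/\ln n}$. For $k<r_n$, we have $b_k\ge r_n/(2n)$ by the definition of $r_n$. Also $w\ge n^{-1/2}\ge r_n/n$. Hence
$$B_r\ge rr_n/(2n)\quad\text{for }r\le r_n .$$
Note also that $B_r/r$ is nonincreasing in $r$, and that $B_\infty$ is small when $R$ is large.

For the lower bound, apply Theorem 3.1 with $x=\ln(1/\delta)$ and $r=1\vee\lfloor r_n/(16x)\rfloor$. The condition $8xr^2\le nB_r$ follows from the last display, or from $nw\ge8x$ when $r=1$. Moreover, $B_r\ge B_{r_n}/(32x)$.

For the upper bound, apply Theorem 3.2 with $x=\ln(C/\delta)$ and $r=\lceil4r_n/\delta\rceil$. Then $2nb_r/r\le\delta/2$, and both $B_r$ and $r^2/n$ are at most $CB_{r_n}$. ∎

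**Corollary 4.2.** For $r=\lfloor w^{-1/(1+\theta)}\rfloor$, we have
$$B_r=rw\asymp B_\infty\asymp w^{\theta/(1+\theta)}.$$
With $x=\ln(1/\delta)$, the condition $8xr^2\le nB_r$ reads $8xB_r\le nw^2$, and it holds. Theorem 3.1 gives the lower bound.

Suppose that $\delta\ge n^{-\theta^2/(8+8\theta)}$. Apply Theorem 3.2 with $x=\ln(C/\delta)$ and $r=\lceil(4n/\delta)^{1/(2+\theta)}\rceil$. This gives the upper bound, because
$$xr/\sqrt n\le Cn^{-\theta/(4+4\theta)}\le Cw^{\theta/(2+2\theta)}.$$

Suppose now that $\delta$ is smaller, and let $V=\lceil\ln(4n^2/\delta)\rceil\asymp\ln(1/\delta)$. The complement of $I$ consists of $p$ segments of length $q$. Remove $\lfloor q/3\rfloor$ points from both ends of each segment. Then form $V$ disjoint groups of $\lfloor p/V\rfloor$ shortened segments. Let $\bar Pt$ be a median of the $V$ group averages of $t$, and define
$$\Theta(m,m')=\|\hat s_m\|^2-\|\hat s_{m'}\|^2-2\bar P(\hat s_m-\hat s_{m'}),\qquad\tilde m\in\arg\min_m\max_{m'}\Theta(m,m').\tag{15}$$

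Outside an event of probability $2pb_{\lfloor q/3\rfloor}\le C\delta_n$, the blocks $I_k$ and the shortened segments coincide with independent copies. Work with these copies and condition on the blocks $I_k$.

Let $t=\hat s_m-\hat s_{m'}$ and $H=R_m\vee R_{m'}$. Each group has at least $n/(12V)$ points. By (8) and Chebyshev's inequality, its average of $t$ differs from $Pt$ by more than $C\|t\|\sqrt{VHB_\infty/n}$ with probability at most $1/(4e^2)$. The median does so with probability at most $2^V(4e^2)^{-V/2}=e^{-V}$. A union bound over the pairs $(m,m')$ costs at most $\delta/4$.

The proof of Theorem 3.2, with $r=q$ and $x=\ln(C/\delta)$, shows that (13) holds outside an event of probability $\delta/4+C\delta_n$. Also $\|t\|^2\le2(L(m)+L(m'))$. Thus, with probability at least $1-\delta$, for all $m,m'$,
$$|\Theta(m,m')-L(m)+L(m')|\le\varepsilon\big(L(m)+L(m')\big),\qquad\varepsilon=C\sqrt{VB_\infty}\le\tfrac12 .$$
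On this event,
$$(1-\varepsilon)L(\tilde m)-(1+\varepsilon)L(m_*)\le\Theta(\tilde m,m_*)\le\max_{m'}\Theta(m_*,m')\le2\varepsilon L(m_*).$$
Therefore $\mathrm{Reg}(\tilde m)\le8\varepsilon$. ∎

## 6 Appendix

Let $S$ be a sum of independent centered random vectors in a separable Hilbert space, each of norm at most $h$. Assume that $\mathbb E\langle S,t\rangle^2\le\sigma^2\|t\|^2$ for all $t$. The constants of this section are absolute.

The first lemma is Talagrand's inequality, in the form given by Massart [Mas00, Theorem 4].

**Lemma 6.1** *For all $x>0$,*
$$\mathbb P\Big(\big|\|S\|-\mathbb E\|S\|\big|>\tfrac12\mathbb E\|S\|+C(\sigma\sqrt x+hx)\Big)\le2e^{-x}.$$

By integration, $(\mathbb E\|S\|^y)^{1/y}\le\frac32\mathbb E\|S\|+C(\sigma\sqrt y+hy)$ for $y\ge1$. In particular,
$$\mathbb E\|S\|\ge\tfrac23(\mathbb E\|S\|^2)^{1/2}-C(\sigma+h).$$

**Lemma 6.2** *Let $(\Pi_m)$ be a finite nested family of orthogonal projections. For all $t$ and all $y\ge4$,*
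$$\Big(\mathbb E\max_m|\langle S,\Pi_mt\rangle|^y\Big)^{1/y}\le C\|t\|(\sigma\sqrt y+hy).$$

**Proof:** For a single vector, this follows from Bernstein's inequality. We extend it by chaining. Assume $\|t\|=1$. Let $t_{m,i}=\Pi_{m'}t$, where $m'$ is the first index such that $\lfloor2^i\|\Pi_{m'}t\|^2\rfloor=\lfloor2^i\|\Pi_mt\|^2\rfloor$.

The vector $t_{m,0}$ takes at most two values, and $t_{m,i}=\Pi_mt$ for large $i$. The increment $t_{m,i}-t_{m,i-1}$ takes at most $2^i+1$ values. By orthogonality, its squared norm is at most $2^{1-i}$. The result follows, since $\sum_i(2^i+1)^{1/4}2^{-i/2}<\infty$. ∎
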